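\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\rank}{rank}

\title{An Elementary Proof of the Generic Rank Formula\\ for Pseudorange Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satellite positioning is based on pseudoranges, which are distances shifted by the difference of two clock biases. Cros, Prieur, Amblard and Da Rocha determined the rank of the rigidity matrix of every generic pseudorange framework in dimension $d\ge 2$. It is the largest sum of a distance rigidity rank and an incidence rank that can be obtained by sharing the constraints between two graphs. Their proof constructs the field generated by the distances and expands minors in a basis of this field. This paper proves the same theorem without field theory. Sliding one agent through another turns their distance into a multiple of $|t|$, while all the other distances remain analytic in $t$. As a result, the rows of the rigidity matrix can be split one at a time, which gives the formula. The argument also covers networks with additional distance and synchronization constraints.
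\end{abstract}

\section{Introduction}\label{sec:intro}

A receiver of a Global Navigation Satellite System (GNSS) measures how long a signal takes to reach it. The departure and the arrival are read on different clocks, so the measurement, called a \emph{pseudorange}, mixes a distance with two clock biases. Whether a set of such measurements locally determines the positions and the clocks of a network is a rigidity question, and it is studied through the rank of a rigidity matrix.

Cros, Prieur, Amblard and Da Rocha computed this rank for generic positions in dimension $d\ge2$ \cite[Theorem~1]{cros2024}, following their characterization of the case of maximal rank \cite{cros2022}. The rank behaves as if each measurement could be spent either on the positions or on the clocks. In the language of matroids, it is the rank of the union of the distance rigidity matroid and the cycle matroid. The classical representation of a matroid union scales the rows of one block by independent indeterminates. Here the scaling factors are the distances, which depend on the entries of the other block, and cancellations must be excluded. A similar obstacle arises in coordinated rigidity \cite{schulze2022}. For joins of irreducible affine cones in general, the matroid union is only an upper bound \cite{mohammadi2025}.

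The proof in \cite{cros2024} has three stages. A first induction shows that $m$ distance functions generate a field of degree $2^m$ over the rational functions. A second induction shows that the nonzero elements of this field do not vanish at generic points. Finally, a Laplace expansion over subsets of rows, together with an evaluation of incidence minors, gives the coordinates of a minor in a basis of the field. The earlier paper \cite{cros2022} uses the same field, and we know of no other published proof.

This paper replaces these stages by two observations.
\begin{enumerate}
\item A single distance can be separated from all the others by moving one agent along a line, because $|t|$ is not analytic at $0$ (Lemma~\ref{lem:slide}).
\item A single pseudorange row can then be replaced by the better of its two halves without changing the rank (Lemma~\ref{lem:split}). Repeating this step gives the formula directly as an equality.
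\end{enumerate}
Apart from linear algebra, the proof uses only the identity theorem for real-analytic functions.

The theorem and its rigidity consequences are due to \cite{cros2022,cros2024}; the contribution here is the proof. From those papers we keep the use of minors and the decoupling of two opposite arcs. Lemma~\ref{lem:slide} could be deduced from \cite[Lemmas~3 and~4]{cros2024}, but we prove it from scratch. Its first step is a standard argument on algebraic functions, and telling radicals apart by their singularities is a classical idea. A closely related result in distance geometry is the irreducibility, for $d\ge2$, of the variety of unsquared distances, due to Gkioulekas, Gortler, Theran and Zickler \cite{gkioulekas2020}. It is not used here.

Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:gnss} applies it to GNSS networks, and Section~\ref{sec:conclusion} concludes.

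\medbreak
\noindent\textbf{Notation.}
The agents form the set $V=\{1,\dots,n\}$ and live in $\R^d$, with $d\ge2$ unless stated otherwise. The norm $\norm{\cdot}$ is Euclidean, and matrices are written in boldface. We write $x=(x_1,\dots,x_n)\in\R^{nd}$ for the actual positions and $y=(y_1,\dots,y_n)$ for variable positions. The ring of integer polynomials in the $nd$ coordinates of $y$ is $\Z[y]$. Each pair of distinct agents has one distance function, $\ell_{uv}(y)=\ell_{vu}(y)=\norm{y_u-y_v}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Pseudorange frameworks}

A \emph{pseudorange framework} $(\Gamma,p)$ consists of a simple directed graph $\Gamma=(V,E)$, in which opposite arcs are allowed, and a configuration $p=(x,\beta)\in\R^{nd}\times\R^n$ of positions and clock biases. The arc $uv$ constrains the pseudorange
\[
\rho_{uv}=\norm{x_u-x_v}+\beta_v-\beta_u .
\]

\begin{definition}
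The positions $x$, the configuration $p$ and the framework $(\Gamma,p)$ are \emph{generic} if no nonzero polynomial of $\Z[y]$ vanishes at $x$.
\end{definition}

Generic positions are pairwise distinct. No three of them are collinear, since the determinant formed by the first two coordinates of $y_u-y_v$ and $y_w-y_v$ is a nonzero element of $\Z[y]$ when $u,v,w$ are distinct.

\subsection{Rigidity matrices}

We attach to an arc $uv$ two rows of length $nd+n$. The \emph{distance row} $a_{uv}$ has $(x_u-x_v)^\intercal$ in the columns of $x_u$ and $(x_v-x_u)^\intercal$ in those of $x_v$. The \emph{clock row} $b_{uv}$ has $-1$ in the column of $\beta_u$ and $1$ in that of $\beta_v$. All their other entries are zero, so $a_{vu}=a_{uv}$ and $b_{vu}=-b_{uv}$. The gradient of $\rho_{uv}$, multiplied by $\ell_{uv}$, is the \emph{pseudorange row}
\[
a_{uv}+\ell_{uv}\,b_{uv}.
\]
The \emph{pseudorange rigidity matrix} $\bm R_P(\Gamma,p)$ has one such row for each arc of $\Gamma$.

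Let $G$ be an undirected graph on $V$, oriented arbitrarily, and let $x$ be generic. Up to zero columns, the rows $a_{uv}$ of its edges form the distance rigidity matrix $\bm R_D(G)$, and the rows $\ell_{uv}b_{uv}$ form the synchronization matrix $\bm R_S(G)$. Neither rank depends on the choice of the generic $x$. Indeed, the minors of $\bm R_D(G)$ are integer polynomials in $x$, and $\bm R_S(G)$ has the same rank as the constant rows $b_{uv}$, that is, as the incidence matrix of $G$.

\subsection{Analytic functions}

The \emph{identity theorem} states that a real-analytic function on a connected open subset of $\R^k$ is zero everywhere as soon as it is zero on a nonempty open subset, see e.g.\ \cite{krantz2002}. It applies to distances because the square root is analytic on $(0,\infty)$, so that $\ell_{uv}$ is analytic wherever $y_u\neq y_v$.

\section{Characterization of the generic rank}\label{sec:main}

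Call a function on $\R^{nd}$ a \emph{distance polynomial} if it is an integer polynomial in the coordinates and the distance functions. We say that it \emph{avoids} $\ell_{uv}$ if it can be written in this way without $\ell_{uv}$. The first lemma excludes cancellations.

\begin{lemma}\label{lem:slide}
Let $d\ge2$, let $x\in\R^{nd}$ be generic, and let $f$ and $g$ be distance polynomials that avoid $\ell_{uv}$. If $h=f+\ell_{uv}\,g$ vanishes at $x$, then $f(x)=g(x)=0$.
\end{lemma}

\begin{proof}
First, $h$ vanishes near $x$. Squared distances lie in $\Z[y]$, so all the powers of $h$ are $\Z[y]$-linear combinations of the finitely many products of distinct distances. These powers are therefore linearly dependent over $\Z[y]$. Factoring the lowest power out of a dependence gives an identity
\[
h^k\,(c_0+c_1h+\dots+c_sh^s)=0,\qquad c_i\in\Z[y],\quad c_0\neq0 .
\]
At $x$, the second factor equals $c_0(x)$, which is nonzero by genericity. By continuity it is nonzero near $x$, and so $h=0$ there.

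Now fix $y_w=x_w$ for all $w\ne u$. As a function of $y_u$, $h$ is analytic on $\R^d\setminus\{x_w \mid w\neq u\}$, which is connected because $d\ge2$. By the identity theorem, $h=0$ on this whole set.

Finally, slide $u$ through $v$ along the line $y_u=x_v+t(x_u-x_v)$. On this line $\ell_{uv}=|t|\,\ell_{uv}(x)$. The line meets no third agent, so all the other distances stay positive, and $f$ and $g$ restrict to analytic functions $F$ and $G$ of $t\in\R$. For $t<0$, the equation $h=0$ reads
\[
F(t)-t\,\ell_{uv}(x)\,G(t)=0 .
\]
By the identity theorem, this also holds at $t=1$, where it gives $f(x)-\ell_{uv}(x)g(x)=0$. Since $f(x)+\ell_{uv}(x)g(x)=0$ and $\ell_{uv}(x)>0$, we obtain $f(x)=g(x)=0$.
\end{proof}

Call a matrix \emph{mixed} if it consists of distance rows, clock rows and pseudorange rows, with at most one pseudorange row for each unordered pair of agents.

\begin{lemma}\label{lem:split}
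Let $\bm M$ be a mixed matrix with a pseudorange row $a_{uv}+\ell_{uv}b_{uv}$. Let $\bm M_D$ and $\bm M_S$ be the mixed matrices obtained by replacing this row by $a_{uv}$ and by $b_{uv}$ respectively. At generic positions in dimension $d\ge2$,
\[
\rank\bm M=\max\,\{\rank\bm M_D,\ \rank\bm M_S\}.
\]
\end{lemma}

\begin{proof}
Let $h$, $f$ and $g$ be the minors of $\bm M$, $\bm M_D$ and $\bm M_S$ on the same rows and columns, viewed as functions of the positions. If the replaced row is not selected, then $h=f=g$. Otherwise, linearity of the determinant in that row gives $h=f+\ell_{uv}\,g$. Here $f$ and $g$ are distance polynomials that avoid $\ell_{uv}$, since no other row contains it, and Lemma~\ref{lem:slide} applies. In both cases, $h(x)\neq0$ if and only if $f(x)\neq0$ or $g(x)\neq0$. The claim follows because the rank is the largest size of a nonzero minor.
\end{proof}

The possible outcomes of repeated splitting are the decompositions of \cite{cros2024}.

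\begin{definition}
Let $\tilde\Gamma$ be the multigraph obtained from $\Gamma$ by forgetting directions. A \emph{decomposition} of $\tilde\Gamma$ is a pair $(G_D,G_S)$ of simple graphs on $V$ obtained by putting each double edge of $\tilde\Gamma$ in both graphs and each single edge in exactly one.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{cros2024}}]\label{the:rank}
For every generic pseudorange framework $(\Gamma,p)$ in dimension $d\ge2$,
\begin{equation}\label{eq:rank}
\rank\bm R_P(\Gamma,p)=\max_{(G_D,G_S)}\bigl(\rank\bm R_D(G_D)+\rank\bm R_S(G_S)\bigr),
\end{equation}
where $(G_D,G_S)$ ranges over the decompositions of $\tilde\Gamma$.
\end{theorem}

\begin{proof}
A double edge contributes the two rows $a_{uv}\pm\ell_{uv}b_{uv}$, which span the same space as $a_{uv}$ and $b_{uv}$. Making this replacement for every double edge preserves the rank and produces a mixed matrix, with one pseudorange row for each single edge.

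Apply Lemma~\ref{lem:split} to these rows one after the other. The rank is then the maximum of the ranks obtained by choosing either $a_{uv}$ or $b_{uv}$ for each single edge. Such a choice is exactly a decomposition $(G_D,G_S)$, and the resulting matrix consists of the distance rows of $G_D$ and the clock rows of $G_S$. These two families occupy disjoint sets of columns, so its rank is $\rank\bm R_D(G_D)+\rank\bm R_S(G_S)$.
\end{proof}

The characterization of rigidity follows as in \cite{cros2024}. Set $S_D(n,d)=nd-\binom{d+1}{2}$ if $n\ge d+1$, and $S_D(n,d)=\binom n2$ otherwise. Every graph $G$ on $V$ satisfies $\rank\bm R_D(G)\le S_D(n,d)$, with equality exactly when $G$ is distance rigid in $\R^d$ \cite{asimow1978}. A pseudorange framework is called \emph{infinitesimally rigid} when its rigidity matrix has rank $S_D(n,d)+n-1$.

\begin{corollary}[\cite{cros2022,cros2024}]\label{cor:rigid}
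A generic pseudorange framework $(\Gamma,p)$ in dimension $d\ge2$ is infinitesimally rigid if and only if $\tilde\Gamma$ has a decomposition in which $G_D$ is distance rigid in $\R^d$ and $G_S$ is connected. In particular, this property depends only on $\tilde\Gamma$ and $d$.
\end{corollary}

\begin{proof}
An incidence matrix has rank at most $n-1$, with equality exactly for connected graphs. The sum in \eqref{eq:rank} thus equals $S_D(n,d)+n-1$ if and only if both terms reach their upper bounds.
\end{proof}

The assumption $d\ge2$ lets the moving agent go around the others, and keeps third agents off its line. It cannot be dropped. For $d=1$, take $x_1<x_2<x_3$ and the arcs $12$, $23$ and $13$. The relation $\rho_{12}+\rho_{23}=\rho_{13}$ holds near $p$, so the rank is at most $2$, whereas the right-hand side of \eqref{eq:rank} is $3$. Infinitesimal rigidity on the line is characterized in \cite[Theorem~3.1]{cros2022}.

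\section{Application to GNSS rigidity}\label{sec:gnss}

In a cooperative network, some distances are known and some clocks are synchronized. Following \cite{cros2024}, we record these constraints in two undirected graphs $H_D$ and $H_S$ on $V$, and call $\mathcal G=(\Gamma,H_D,H_S)$ a \emph{GNSS graph}. Its rigidity matrix $\bm R_G(\mathcal G,p)$ is $\bm R_P(\Gamma,p)$ with an additional row $a_{uv}$ for each edge of $H_D$ and an additional row $\ell_{uv}b_{uv}$ for each edge of $H_S$.

\begin{theorem}\label{the:gnss}
For every GNSS graph $\mathcal G=(\Gamma,H_D,H_S)$ and every generic configuration $p$ in dimension $d\ge2$,
\[
\rank\bm R_G(\mathcal G,p)=\max_{(G_D,G_S)}\bigl(\rank\bm R_D(G_D\cup H_D)+\rank\bm R_S(G_S\cup H_S)\bigr),
\]
where $(G_D,G_S)$ ranges over the decompositions of $\tilde\Gamma$.
\end{theorem}

\begin{proof}
Divide the row of each edge $uv$ of $H_S$ by $\ell_{uv}$. All the additional rows are now distance rows or clock rows, which a mixed matrix may contain freely. The proof of Theorem~\ref{the:rank} applies with these rows carried along.
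\end{proof}

As in Corollary~\ref{cor:rigid}, this rank equals $S_D(n,d)+n-1$ if and only if some decomposition makes $G_D\cup H_D$ distance rigid in $\R^d$ and $G_S\cup H_S$ connected. This is the criterion of \cite[Theorem~2]{cros2024}.

\section{Conclusion}\label{sec:conclusion}

In dimension $d\ge2$, the generic rank formula for pseudorange frameworks can be proved by treating one distance and one row at a time. When an agent slides through another, only their distance fails to be analytic. This separates the two halves of the corresponding pseudorange row, and linearity of the determinant then gives the formula, with or without additional distance and synchronization constraints.

\end{document}
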